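\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,natbib,hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tsep}{\tau_{\mathrm{sep}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Lower Bounds for Stochastic Gradient Descent with Adaptive Step-Sizes on Separable Logistic Regression}
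\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-sizes that respond to the sampled loss make stochastic gradient descent (SGD) very fast on separable logistic regression. With $n$ examples and margin $\gamma$, the Adaptive SGD of Kale et al.\ reaches loss $\eps$ in $\mathcal O(n\gamma^{-2}\ln^2(n/\eps))$ expected iterations. In this paper, we determine how much a better step-size can gain. We construct a single dataset in $\R^3$ on which SGD needs $\Omega(n/\gamma^2)$ iterations just to separate the data, provided $n\ge1/\gamma^2$. The step-size may be arbitrarily large, may be computed from the dataset and the entire past, and may depend on the sampled loss through any monotone function. The bound also covers Polyak, Armijo, clipped and AdaGrad-Norm steps. In higher dimension it extends to $n$ as small as any fixed power of $1/\gamma$. Known oracle lower bounds give at most $1/\gamma^2$ iterations. We then account for the two logarithms. For small $\eps$ and large $n$, the optimal hitting time is $\Theta(n\gamma^{-2}\ln^2(1/\eps))$ for stable step-size rules that do not change over time, $\Theta(n\gamma^{-2}\ln(1/\eps))$ for general stable rules, and $\Theta(n\gamma^{-2})$ without stability.
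\end{abstract}

\section{Introduction}

The step-size is the only free parameter of plain stochastic gradient descent, and much recent work asks how much can be gained by choosing it well. Separable logistic regression is a standard test case. For examples $(\x_i,y_i)$ with $\|\x_i\|\le 1$ that are separable with margin $\gamma$, the objective and the iteration are
\begin{equation}\label{eq:sgd}
\calL(\w)=\frac1n\sum_{i=1}^n\calL_i(\w),\quad \calL_i(\w)=\ln\bigl(1+e^{-y_i\x_i^\top\w}\bigr),
\qquad \w_0=\mathbf 0,\quad \w_{t+1}=\w_t-\eta_t\nabla\calL_{i_t}(\w_t),
\end{equation}
where the indices $i_t$ are independent and uniform.

On this problem the gain can be very large. \citet[Theorem 3.4]{kale} showed that \emph{Adaptive SGD}, which uses $\eta_t=\min\{1/\eps,\,1/\calL_{i_t}(\w_t)\}$, first reaches loss $\eps$ at a time $\tau_\eps$ with
\begin{equation}\label{eq:kale}
\E[\tau_\eps]\le\frac{2n}{\gamma^2}\ln^2\Bigl(\frac{4n}{\eps}\Bigr).
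\end{equation}
Their rule is \emph{stable}, in the sense that $\eta_t\calL_{i_t}(\w_t)\le1$. It is also \emph{stationary}: the same function of the sampled loss is used at every iteration.

The leading factor $n/\gamma^2$ amounts to $1/\gamma^2$ passes over the data, and there are good reasons to hope for fewer. Accelerated perceptrons find a separator in $\mathcal O(\sqrt{\ln n}/\gamma)$ passes \citep{soheili}. In deterministic convex optimization, part of the benefit of momentum can be obtained from step-sizes alone \citep{silver}.

The usual hard examples do not stand in the way. Orthogonal data are separated once every example has been drawn, which takes $\mathcal O(n\ln n)$ iterations. Two nearly opposite examples, hidden among copies of an easy one, slow down a fixed step-size. However, a rule that knows the data can give the two examples equal weight and finish in $\mathcal O(n)$ iterations.

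In this work, we show that the factor $n/\gamma^2$ is nevertheless unavoidable. We grant the step-size rule full knowledge of the dataset and of the past. We ask only that it be \emph{impartial}: it must not give one misclassified example a much larger step than it gives both to a slightly easier and to a slightly harder one. Some such condition is necessary, since a rule that recognizes individual examples can simply write down a solution. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Step-size rules & Optimal worst-case $\E[\tau_\eps]$ & Lower bound & Upper bound\\
\hline
stable and stationary & $\Theta\bigl(n\gamma^{-2}\ln^2(1/\eps)\bigr)$ & Theorem~\ref{thm:stationary} & \citet{kale}\\
stable & $\Theta\bigl(n\gamma^{-2}\ln(1/\eps)\bigr)$ & Theorem~\ref{thm:stable} & Theorem~\ref{thm:stable}\\
impartial, of any size & $\Theta\bigl(n\gamma^{-2}\bigr)$ & Theorem~\ref{thm:main} & perceptron, Lemma~\ref{lem:perceptron}\\
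\hline
\end{tabular}
\caption{Hitting times for small $\gamma$ and $\eps\le n^{-2}$. The first row assumes $n\ge\gamma^{-2}\ln^2(1/\eps)$, the second $n\ge4$, and the third $n\ge K\gamma^{-2}$ with $K$ as in Definition~\ref{def:rules}. All three upper bounds are attained by $1$-impartial rules.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A lower bound of $n/\gamma^2$ for adaptive step-sizes (Section~\ref{sec:main}).} One three-dimensional dataset forces every impartial rule to make $\Omega(1/\gamma^2)$ passes. For $n\ge\gamma^{-\beta}$ the same bound holds in dimension $\mathcal O(1/\beta)$, and dimension of this order is necessary.
\item \textbf{The exact cost of stability (Section~\ref{sec:stable}).} A stable rule with a moving threshold removes one logarithm from \eqref{eq:kale}. No stable rule removes both.
\item \textbf{Optimality of Adaptive SGD in its class (Section~\ref{sec:stationary}).} In the regime of Table~\ref{tab}, no stable stationary rule improves \eqref{eq:kale} by more than a constant. For Adaptive SGD itself, \eqref{eq:kale} remains tight as $\eps\to0$ with $n$ and $\gamma$ fixed.
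\end{enumerate}

\paragraph{Organization of the paper:} Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:results} states the results with proof sketches, and Section~\ref{sec:conclude} lists what remains open. Complete proofs are in the appendices.

\section{Related Works}\label{sec:rel}

For full-batch gradient descent on separable data, fast rates have been obtained with normalized steps \citep{ji}, large constant steps \citep{wu,crawshaw26,musat}, large adaptive steps \citep{zhang} and increasing schedules \citep{kale}. For SGD, the closest upper bounds are \eqref{eq:kale} and the line-search analysis of \citet{vaswani}. The classical argument of \citet{novikoff}, applied to the perceptron with margin \citep{duda}, gives $\mathcal O(n/\gamma^2)$ iterations under uniform sampling. We claim no novelty for that bound.

The closest lower bounds are oracle bounds. \citet{zhang} prove that finding a separator takes $\Omega(\min\{n,\gamma^{-2}\})$ steps for online first-order methods and $\Omega(\min\{\ln n,\gamma^{-2}\})$ steps for batch methods. \citet{kornowski} prove that deterministic algorithms need $\Omega(\gamma^{-2})$ one-sided matrix queries, or $\tilde\Omega(\gamma^{-2/3})$ two-sided ones. These results cover wider classes of algorithms than ours. An iteration of SGD costs $\mathcal O(1)$ queries in such models, so they do not yield the product $n/\gamma^2$. They work by hiding information in high dimension, whereas our bound holds when nothing is hidden.

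Other lower bounds concern particular families of step-sizes. \citet{ma} and \citet{jeong} treat predetermined schedules for smooth convex functions. \citet{crawshaw25} treat step-sizes that are functions of the current stochastic gradient on non-convex problems, and \citet{tyurin} treats the batch perceptron with a fixed step.

We borrow several ideas. The pair of nearly opposite examples is used by \citet{wu} and by \citet{zhang}. The latter also prove an $\Omega(\ln(1/\eps))$ bound for the stable regime of their full-batch method, and Theorem~\ref{thm:stable}(iii) is a stochastic analogue of it. Placing a few informative examples among many others is standard in sample-complexity lower bounds \citep{ehkv}. The distinction between stationary and time-varying methods follows \citet{arjevani}. To our knowledge, the new ingredient is the use of the remaining examples as decoys that penalize long steps.

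\section{Step-Size Schemes for SGD with Logistic Loss}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations.} We write $\z_i=y_i\x_i$ and $\ell(m)=\ln(1+e^{-m})$, and we describe a dataset by listing its vectors $\z_i$. The \emph{margin} of example $i$ at $\w$ is $\ip{\z_i}{\w}$. The example is \emph{misclassified} if its margin is at most $0$.

\begin{assumption}\label{ass}
There is a unit vector $\w^\star$ such that $\|\z_i\|\le1$ and $\ip{\z_i}{\w^\star}\ge\gamma$ for all $i$.
\end{assumption}

Let $\cF_t$ be generated by $i_0,\dots,i_{t-1}$ and an independent random seed. A \emph{step-size rule} specifies, for each $t$, $\cF_t$-measurable numbers $\eta_t(1),\dots,\eta_t(n)\in[0,\infty)$, and \eqref{eq:sgd} is run with $\eta_t=\eta_t(i_t)$. Thus $\eta_t(i)$ is the step-size that would be used if example $i$ were drawn. A rule may depend on the dataset. We define
\[
\tau_\eps=\inf\{t:\calL(\w_t)\le\eps\},\qquad \tsep=\inf\{t:\ip{\z_i}{\w_t}>0\text{ for all }i\}.
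\]
If $\eps<\ln(2)/n$, then $\tau_\eps\ge\tsep$.

\paragraph{Properties of the Logistic Loss.} The update can be written as
\begin{equation}\label{eq:mass}
\w_{t+1}=\w_t+a_t\z_{i_t},\qquad a_t=a_t(i_t),\qquad a_t(i)=\eta_t(i)\bigl(1-e^{-\calL_i(\w_t)}\bigr).
\end{equation}
We call $a_t$ the \emph{mass} of step $t$. For a misclassified example, $\eta_t(i)/2\le a_t(i)\le\eta_t(i)$. For $s\ge0$ we use the elementary bounds
\begin{equation}\label{eq:facts}
\frac{s}{1+s}\le1-e^{-s}\le\min\{1,s\},\qquad \frac{e^{-s}}2\le\ell(s)\le e^{-s},\qquad s\le\ell(-s)\le s+\ln2,\qquad \ell(-2s)\le2\ell(-s).
\end{equation}

\begin{definition}\label{def:rules}
Let $K\ge1$. A rule is
\begin{enumerate}[label=(\alph*)]
\item \emph{$K$-impartial} if, for all $t$ and all examples $i',i,i''$ of norm at least $1/2$ that are misclassified at $\w_t$,
\[
\calL_{i'}(\w_t)\le\calL_i(\w_t)\le\calL_{i''}(\w_t)\le2\calL_{i'}(\w_t)\quad\Longrightarrow\quad \eta_t(i)\le K\max\{\eta_t(i'),\eta_t(i'')\};
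\]
\item \emph{stable} if $\eta_t(i)\calL_i(\w_t)\le1$ for all $t$ and $i$;
\item \emph{stationary} if $\eta_t(i)=f(\calL_i(\w_t),\|\nabla\calL_i(\w_t)\|)$ for a fixed function $f$, which may depend on $(n,\gamma,\eps)$ but not otherwise on the dataset.
\end{enumerate}
\end{definition}

Impartiality places no limit on the size of the steps, on their variation over time, or on the treatment of correctly classified examples. It holds for the following rules.
\begin{itemize}
\item Every step-size that is chosen before $i_t$ is drawn, with $K=1$. This includes all deterministic or random schedules and all rules based on the full loss or the full gradient.
\item Every rule $\eta_t(i)=f_t(\calL_i(\w_t))$ in which $f_t$ is chosen from the past and is monotone, in either direction, on $[\ln2,\infty)$, with $K=1$. This includes Adaptive SGD and Block Adaptive SGD of \citet{kale}, and rules that update only on the hardest examples.
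\item Normalized SGD, clipped SGD, AdaGrad-Norm, the stochastic Polyak step-size and stochastic Armijo backtracking, with constant $K$ (Appendix~\ref{app:examples}).
\end{itemize}
By \eqref{eq:mass} and \eqref{eq:facts}, a stable rule satisfies
\begin{equation}\label{eq:stable}
a_t(i)\le1,\qquad\text{and}\qquad a_t(i)\le1/|m|\quad\text{if example $i$ has margin }m<0.
\end{equation}

\subsection{Analysis with Impartial Step-Sizes}\label{sec:main}

We now state our main result. The dataset is fixed before the rule is chosen.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $k\ge1$ be an integer, $n\ge24k$ and $0<\gamma\le1/(3000\sqrt k)$. There is a dataset of $n$ examples in $\R^{4k-1}$, satisfying Assumption~\ref{ass}, such that for every $K\ge1$, every $K$-impartial rule and every $T\ge0$,
\[
\mP(\tsep\le T)\le\frac{CkT}{n}\left(\gamma^2+\Bigl(\frac{CkK}{n}\Bigr)^{k}\right).
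\]
\end{theorem}

Choosing $T$ so that the right side equals $1/2$ gives the following bounds for all small enough $\gamma$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge K/\gamma^2$, take $k=1$. Then $\E[\tsep]=\Omega(n/\gamma^2)$ in $\R^3$.
\item If $n\ge K\gamma^{-\beta}$ for a fixed $\beta\in(0,2]$, take $k=\lceil2/\beta\rceil$. Then $\E[\tsep]=\Omega_\beta(n/\gamma^2)$.
\item If $n\ge eCkK$ with $k=\lceil2\ln(1/\gamma)\rceil$, then $\E[\tsep]=\Omega\bigl(n/(\gamma^2\ln(1/\gamma))\bigr)$.
\end{enumerate}
The perceptron with margin is a $1$-impartial rule with $\E[\tau_\eps]\le3n/\gamma^2$ (Lemma~\ref{lem:perceptron}), so (i) and (ii) are tight. Appendix~\ref{app:main} contains the proof, which we outline here.

\begin{proof}[Proof sketch]
Take $k=1$. The dataset has two \emph{rare} examples $\pm0.7\be+\theta\bu$ and about $n/4$ copies of each of four \emph{decoys}, $\pm0.6\be+\theta\bv$ and $\pm0.8\be+\theta\bv$. Here $\theta\asymp\gamma$, the vectors $\bu,\bv$ are orthogonal to $\be$, and $\ip{\bu}{\bv}$ is a large negative constant. At a separator, the coordinate $\xi=\ip{\w}{\be}$ must nearly cancel, and the mass $R$ on the rare examples must far exceed the mass on the decoys.

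Thus about half of $R$ is spent moving $\xi$ towards zero. While $|\xi|\lesssim\gamma^2R$, one such move contributes only $\mathcal O(\gamma^2R)$. This route needs $\Omega(1/\gamma^2)$ rare draws, hence $\Omega(n/\gamma^2)$ iterations.

When $|\xi|$ is larger, the rare example that would reduce it has a loss between those of two decoys. An impartial rule that offers it a long step must offer a comparable step to $\Omega(n)$ decoys. A supermartingale shows that the rare example collects its mass first with probability only $\mathcal O(K/n)$.

The rule can retry at an arbitrarily larger scale, so a union bound over scales is not available. Instead, we look back from the separator to the rare draw that set its scale, and take a union bound over rare draws. For general $k$, we couple $2k-1$ copies of the construction so that $k$ of them must be lucky at the same scale.
\end{proof}

The next observation shows that neither impartiality nor the growth of the dimension can be dropped.

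\begin{proposition}\label{prop:necessary}
For every dataset in $\R^d$ satisfying Assumption~\ref{ass} and every $\eps>0$, there is a rule with $\E[\tau_\eps]\le n(1+\ln d)$, and there is a $1$-impartial rule with $\E[\tau_\eps]\le d\,n^d$.
\end{proposition}

In particular, when $n\asymp\gamma^{-\beta}$ and $\gamma\to0$, a bound of order $n/\gamma^2$ requires $d\ge1+2/\beta$. The dimension in (ii) is therefore optimal up to a constant factor.

\subsection{Analysis with Stable Step-Sizes}\label{sec:stable}

The perceptron with margin uses masses of size $\ln(1/\eps)$, so it is not stable. To find the best stable rate, we raise the target margin one unit at a time. At \emph{level} $j=1,2,\dots$, let
\begin{equation}\label{eq:stair}
\eta_t=\frac{\mathbf 1\{\calL_{i_t}(\w_t)>\ell(j)\}}{\calL_{i_t}(\w_t)}.
\end{equation}
We say that level $j$ is \emph{cleared} when all margins are at least $j$. The staged structure comes from Block Adaptive SGD \citep{kale}. The differences are that we skip examples beyond the target, and that we measure each stage from its own starting point.

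\begin{theorem}\label{thm:stable}
Rule \eqref{eq:stair} is stable and $1$-impartial. Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If each level ends as soon as it is cleared, then $\E[\tau_\eps]\le8n\gamma^{-2}\lceil\ln(1/\eps)\rceil$ for every $\eps\in(0,1)$.
\item Let $\delta\in(0,1)$. If level $j$ lasts $\lceil n(16\gamma^{-2}+8\ln(2j^2/\delta))\rceil$ iterations, then with probability at least $1-\delta$, for all $j$, the iterate at the end of level $j$ has loss at most $e^{-j}$.
\item Conversely, let $n\ge4$ and $\gamma\le1/4$. There is a dataset in $\R^3$ on which every stable rule has $\E[\tau_\eps]\ge n\ln(1/\eps)/(72\gamma^2)$ for all $\eps\le n^{-2}$.
\end{enumerate}
\end{theorem}

Version (i) must be told when a level is cleared. Version (ii) reads only the sampled loss and does not need $\eps$. It reaches loss $\eps$ within $\mathcal O\bigl(nJ(\gamma^{-2}+\ln(J/\delta))\bigr)$ iterations, where $J=\lceil\ln(1/\eps)\rceil$. For comparison, Block Adaptive SGD is guaranteed to do so within $\mathcal O\bigl(n\delta^{-1}\gamma^{-2}\ln^3(n/(\delta\eps))\bigr)$ iterations \citep[Theorem 3.5]{kale}. The proof is in Appendix~\ref{app:stable}.

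\begin{proof}[Proof sketch]
At the start of level $j$, a point with all margins at least $j+1$ lies at distance $2/\gamma$. Each update reduces the squared distance to it by at least $1/2$. For the converse, two nearly opposite examples must receive total mass $\Omega(\gamma^{-2}\ln(1/\eps))$, and each draw supplies at most one unit.
\end{proof}

\subsection{Analysis with Stationary Step-Sizes}\label{sec:stationary}

The remaining logarithm in \eqref{eq:kale} is the cost of aiming at the final tolerance from the first iteration.

\begin{theorem}\label{thm:stationary}
The following hold with datasets of $n$ unit vectors that satisfy Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*)]
\item Let $n\ge4$, $\gamma\le1/4$ and $\eps\le n^{-2}$. For every stable stationary rule there is a dataset in $\R^3$ with
\[
\E[\tau_\eps]\ge\frac{n}{5000}\min\Bigl\{n,\ \frac{\ln^2(1/\eps)}{\gamma^2}\Bigr\}.
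\]
\item Let $n\ge500$ and $\gamma\le1/8$. There is a dataset in $\R^2$ on which, for every $\eps\le\min\{\gamma,n^{-2}\}$, Adaptive SGD with tolerance $\eps$ satisfies
\[
\mP\Bigl(\tau_\eps\ge\tsep>10^{-4}\,\frac{n}{\gamma^2}\ln^2\frac1{2\eps}\Bigr)\ge0.9.
\]
\end{enumerate}
\end{theorem}

By part (ii), asking Adaptive SGD for a smaller loss can delay even its first separator. The proof is in Appendix~\ref{app:stationary}.

\begin{proof}[Proof sketch]
By \eqref{eq:stable}, an example at margin $-D$ needs about $D^2$ draws to recover. Consider how fast the rule fits two nearly opposite examples. If it is slow, we make these examples rare. If it is fast, we make them frequent and add a rare third example, which they push to margin $-\Omega(\ln(1/\eps)/\gamma)$ before it is first drawn.

For (ii), only one of the two opposite examples is rare. With $B\asymp\ln(1/\eps)$, the frequent one holds it at margin $-\Omega(B)$. It must then collect mass $\Omega(B/\gamma^2)$ in increments of size $\mathcal O(1/B)$.
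\end{proof}

\section{Conclusion and Future Work}\label{sec:conclude}

Each factor in \eqref{eq:kale} has a separate cause. One logarithm is due to stationarity and the other to stability. The factor $n/\gamma^2$ remains for every impartial rule, so none of these rules improves on the perceptron in the worst case.

Our constants are large, and we have not tried to optimize them. When $n$ is only logarithmic in $1/\gamma$, a gap of $\ln(1/\gamma)$ remains. We have treated nonnegative step-sizes and single examples drawn with replacement, so mini-batches and reshuffling are left open. It would also be interesting to find the best rate for rules that are not impartial but have no advance knowledge of the data.

\appendix
\section{Main Proofs}

We use two standard facts. \emph{Ville's inequality} states that a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$. \emph{Wald's identity} implies that, for a stopping time $\tau$ and a fixed set of $r$ examples, the expected number of draws from that set before $\tau$ equals $(r/n)\E[\tau]$.

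\subsection{Analysis with Impartial Step-Sizes}\label{app:main}

\paragraph{The dataset.} Put
\[
p=2k-1,\qquad \Lambda=400,\qquad \theta=\gamma\sqrt{10p}.
\]
In $\R^{2p+1}=\R^{4k-1}$, take orthonormal vectors $\be_0,\dots,\be_p$. In their orthogonal complement, take $\bu_1,\dots,\bu_p$ with
\[
\ip{\bu_j}{\bu_l}=\mathbf 1\{j=l\}-\frac1{2p}.
\]
Such vectors exist because this Gram matrix has eigenvalues in $\{1/2,1\}$. Let $\bar\bu=\sqrt{2/p}\,\sum_j\bu_j$. It is a unit vector with $\ip{\bu_j}{\bar\bu}=1/\sqrt{2p}$. Define
\[
\bv=\frac{\Lambda}{\sqrt{2p}}(\be_0-\bar\bu),\qquad \w^\star=\frac{\bar\bu+2\be_0}{\sqrt5}.
\]
Then
\[
\ip{\bu_j}{\bv}=-\frac{\Lambda}{2p},\qquad\|\bv\|^2=\frac{\Lambda^2}p,\qquad \ip{\theta\bu_j}{\w^\star}=\gamma,\qquad\ip{\theta\bv}{\w^\star}=\Lambda\gamma.
\]
For $j=1,\dots,p$, \emph{block} $j$ consists of
\[
\text{two rare vectors }\ \pm0.7\be_j+\theta\bu_j,\qquad\text{four decoys }\ \pm0.6\be_j+\theta\bv,\quad\pm0.8\be_j+\theta\bv.
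\]
Each rare vector appears once. The other $n-2p$ examples are decoys, and each decoy appears at least $M=\lfloor(n-2p)/(4p)\rfloor$ times. Since $n\ge12p$, we have $M\ge n/(8p)$.

The bound on $\gamma$ gives $\|\theta\bu_j\|^2\le10p\gamma^2\le0.2$ and $\|\theta\bv\|^2=10\Lambda^2\gamma^2\le0.2$. Hence all norms lie in $[0.6,1]$, and Assumption~\ref{ass} holds.

\paragraph{Margins.} Let $R_j(t)$ and $Q_j(t)$ be the total masses given to the rare examples and to the decoys of block $j$ in steps $0,\dots,t-1$. Let $R=\sum_jR_j$, $Q=\sum_jQ_j$ and $\xi_j(t)=\ip{\w_t}{\be_j}$. Omitting the argument $t$, we have
\[
\w_t=\sum_{j=1}^p\xi_j\be_j+\theta\sum_{j=1}^pR_j\bu_j+\theta Q\bv.
\]
The margins in block $j$ are therefore
\begin{align}
\text{rare:}&\qquad\pm0.7\,\xi_j+\theta^2\Bigl(R_j-\frac{R+\Lambda Q}{2p}\Bigr),\label{eq:rare}\\
\text{decoy:}&\qquad\pm c\,\xi_j+\theta^2\Bigl(\frac{\Lambda^2Q}{p}-\frac{\Lambda R}{2p}\Bigr),\qquad c\in\{0.6,0.8\}.\label{eq:decoy}
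\end{align}
In both lines, the second term has absolute value at most
\[
S_j(t)\coloneqq\theta^2\Bigl(R_j(t)+\frac{\Lambda^2(R(t)+Q(t))}{p}\Bigr),
\]
which is nondecreasing in $t$.

Call step $t$ \emph{inward} if it draws a rare example of some block $j$ whose $\be_j$-coefficient has sign opposite to $\xi_j(t)\ne0$. Call it \emph{lucky} if, in addition, $|\xi_j(t)|>20S_j(t)$. Set
\[
g_t=a_t\mathbf 1\{\text{step $t$ is lucky}\},\qquad q_t=a_t\mathbf 1\{\text{step $t$ draws a decoy}\}.
\]

The first lemma says that mass offered to a lucky step is also offered to many decoys. It is the only place where impartiality is used.

\begin{lemma}\label{lem:decoy}
For a $K$-impartial rule and any $\cF_t$-measurable $\rho>0$, the function $\phi(a)=\min\{a/\rho,1\}$ satisfies
\[
\E[\phi(g_t)\mid\cF_t]\le\frac{2K}{M}\,\E[\phi(q_t)\mid\cF_t].
\]
\end{lemma}

\begin{proof}
Condition on $\cF_t$ and consider a block $j$ with $|\xi_j|>20S_j$. Exactly one of its examples, say $i$, would make step $t$ lucky. Let $i'$ and $i''$ be copies of the decoys of block $j$ whose $\be_j$-coefficients have the same sign as that of $i$, with magnitudes $0.6$ and $0.8$. By \eqref{eq:rare} and \eqref{eq:decoy}, the margins of $i',i,i''$, divided by $-|\xi_j|$, lie respectively in
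\[
[0.55,0.65],\qquad[0.65,0.75],\qquad[0.75,0.85].
\]
All three examples are misclassified, and the last inequality in \eqref{eq:facts} gives $\calL_{i'}\le\calL_i\le\calL_{i''}\le2\calL_{i'}$ at $\w_t$. Hence
\[
a_t(i)\le\eta_t(i)\le K\max\{\eta_t(i'),\eta_t(i'')\}\le2K\max\{a_t(i'),a_t(i'')\}.
\]
It follows that $\phi(a_t(i))\le2K\bigl(\phi(a_t(i'))+\phi(a_t(i''))\bigr)$. Average this inequality over $M$ disjoint pairs $(i',i'')$. Then sum over all blocks with $|\xi_j|>20S_j$, whose decoys are disjoint, and divide by $n$.
\end{proof}

The second lemma is deterministic. It says that early separation requires substantial lucky mass at a scale set by an earlier rare draw.

\begin{lemma}\label{lem:path}
Suppose that $\w_t$ separates the data, and that the number $N$ of rare draws before time $t$ is at most $N_0\coloneqq1/(10^5\Lambda^2\gamma^2)$. Then there is $s\in\{1,\dots,t\}$ such that step $s-1$ draws a rare example, $\rho_s\coloneqq R(s)/(10p)$ is positive, and
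\begin{equation}\label{eq:bad}
\sum_{r=s}^{t-1}\min\Bigl\{\frac{g_r}{\rho_s},1\Bigr\}\ge k,\qquad\sum_{r=s}^{t-1}\frac{q_r}{\rho_s}\le10p.
\end{equation}
\end{lemma}

\begin{proof}
Quantities without a time argument are evaluated at $t$.

\emph{Step 1: consequences of separation.} Both margins in \eqref{eq:rare} are positive. So for every $j$,
\[
R_j>\frac{R+\Lambda Q}{2p}\qquad\text{and}\qquad0.7|\xi_j|\le S_j.
\]
Summing the first inequality over $j$ gives $\Lambda Q<R$. With $\mu=R/p>0$, it also gives $R_j>\mu/2$ for every $j$.

\emph{Step 2: choice of $s$.} Let $s$ be the first time with $R(s)\ge R/\Lambda$. Then $1\le s\le t$, step $s-1$ draws a rare example, and $0<\rho_s\le\mu/10$. Moreover $Q<R/\Lambda\le R(s)=10p\rho_s$, which proves the second inequality in \eqref{eq:bad}.

\emph{Step 3: choice of blocks.} Let $N_j$ be the number of rare draws from block $j$ before time $t$. The averages over $j$ of $R_j$, $Q_j$, $R_j(s-1)$ and $N_j$ are at most $\mu$, $\mu/\Lambda$, $\mu/\Lambda$ and $N_0/p$. Each of the conditions
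\begin{equation}\label{eq:good}
R_j\le8\mu,\qquad Q_j\le\frac{8\mu}\Lambda,\qquad R_j(s-1)\le\frac{8\mu}\Lambda,\qquad N_j\le\frac{8N_0}p
\end{equation}
therefore fails for fewer than $p/8$ blocks. So more than $p/2$ blocks, that is, at least $k$, satisfy all four. Fix such a block $j$. Since $Q\le R$, we have $S_j\le\theta^2(8+2\Lambda^2)\mu\le3\Lambda^2\theta^2\mu$. Thus
\begin{equation}\label{eq:NS}
N_jS_j\le\frac{8N_0}{p}\cdot30p\Lambda^2\gamma^2\mu=0.0024\,\mu.
\end{equation}
Also $N_j\ge1$, because $R_j>0$.

\emph{Step 4: tracking $|\xi_j|$.} Consider a step $r$ that draws from block $j$. If it draws a decoy, it lowers $|\xi_j|$ by at most $0.8a_r$. If it draws a rare example and is not inward, it raises $|\xi_j|$ by $0.7a_r$. If it is inward, it changes $|\xi_j|$ by exactly $0.7a_r-2\min\{0.7a_r,|\xi_j(r)|\}$. Steps in other blocks leave $\xi_j$ unchanged. Summing over $r<t$ gives
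\begin{equation}\label{eq:balance}
0.7R_j\le|\xi_j|+0.8Q_j+2\sum_{\substack{r<t\text{ inward}\\ \text{in block }j}}\min\{0.7a_r,|\xi_j(r)|\}.
\end{equation}
Let $G_j$ be the total mass of the lucky steps of block $j$ with $s\le r<t$. We split the last sum into four parts.
\begin{itemize}
\item Steps $r\le s-2$ contribute at most $0.7R_j(s-1)$.
\item Step $r=s-1$ contributes at most $|\xi_j(s-1)|\le0.7R_j(s-1)+0.8Q_j$.
\item Steps $r\ge s$ that are not lucky contribute at most $20N_jS_j$, because $S_j(\cdot)$ is nondecreasing.
\item Lucky steps $r\ge s$ contribute at most $0.7G_j$.
\end{itemize}
Step 1 gives $|\xi_j|\le2N_jS_j$. Combining these bounds with \eqref{eq:good}, \eqref{eq:NS} and \eqref{eq:balance},
\begin{align*}
0.35\mu<0.7R_j&\le42N_jS_j+2.4Q_j+2.8R_j(s-1)+1.4G_j\\
&\le(0.1008+0.048+0.056)\mu+1.4G_j.
\end{align*}
Hence $G_j>\mu/10\ge\rho_s$. The lucky steps of block $j$ therefore contribute at least $\min\{G_j/\rho_s,1\}=1$ to the first sum in \eqref{eq:bad}. There are at least $k$ such blocks.
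\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $T$ is an integer. For $s\ge1$, let $A_s\in\cF_s$ be the event that step $s-1$ draws a rare example and $R(s)>0$. Then $\mP(A_s)\le2p/n$. Let $B_s\subseteq A_s$ be the event that, in addition, \eqref{eq:bad} holds for some $t\ge s$.

Fix $s$ and condition on $\cF_s$, on the event $A_s$. For $r\ge s$, put
\[
X_r=\min\{g_r/\rho_s,1\},\qquad Y_r=\min\{q_r/\rho_s,1\},
\]
and define $\lambda$ by $e^\lambda=1+M/(42K)$. Both variables lie in $[0,1]$, and at most one of them is nonzero. By convexity of the exponential and the bound $1-e^{-1/20}\ge1/21$,
\[
\exp\Bigl(\lambda X_r-\frac{Y_r}{20}\Bigr)\le1+\frac{M}{42K}X_r-\frac{Y_r}{21}.
\]
By Lemma~\ref{lem:decoy}, the right side has conditional expectation at most $1$ given $\cF_r$. Thus
\[
Z_t=\exp\Bigl(\sum_{r=s}^{t-1}\bigl(\lambda X_r-Y_r/20\bigr)\Bigr),\qquad t\ge s,
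\]
is a nonnegative supermartingale with $Z_s=1$. If \eqref{eq:bad} holds, then $Z_t\ge e^{\lambda k-p/2}\ge(M/(42eK))^k$. Ville's inequality and $M\ge n/(16k)$ now give
\[
\mP(B_s)\le\frac{2p}{n}\Bigl(\frac{42eK}{M}\Bigr)^k\le\frac{4k}n\Bigl(\frac{1830\,kK}{n}\Bigr)^k.
\]

By Lemma~\ref{lem:path}, if $\tsep\le T$, then either more than $N_0$ rare draws occur before time $T$, or $B_s$ occurs for some $s\le T$. By Markov's inequality, the first alternative has probability at most $2pT/(nN_0)$. Therefore
\[
\mP(\tsep\le T)\le\frac{4kT}{n}\left(10^5\Lambda^2\gamma^2+\Bigl(\frac{1830\,kK}{n}\Bigr)^k\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\bar\z$ be the point of least norm in the convex hull of the $\z_i$. Then $\ip{\z_i}{\bar\z}\ge\|\bar\z\|^2\ge\gamma^2$ for all $i$, so $\calL(\w+\lambda\bar\z)\to0$ as $\lambda\to\infty$ for every $\w$. By Carath\'eodory's theorem for cones, $\bar\z=\sum_{r=1}^{h}\alpha_r\z_{j_r}$ with $h\le d$, distinct indices $j_r$ and $\alpha_r>0$.

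For the first rule, fix $\lambda>0$ with $\calL(\lambda\bar\z)\le\eps$. Give mass $\lambda\alpha_r$ to example $j_r$ at its first draw, and use step-size zero otherwise. The expected time until all $h$ examples have been drawn is $n\sum_{r=1}^h1/r\le n(1+\ln d)$.

The second rule works in rounds of $h$ steps. When a round starts at $\w$, choose $\lambda>0$ with $\calL(\w+\lambda\bar\z)\le\eps$. At the $r$-th step of the round, assign to all examples the step-size that would give mass $\lambda\alpha_r$ to example $j_r$. This rule is $1$-impartial. A round succeeds if it draws $j_1,\dots,j_h$ in order, which has conditional probability $n^{-h}$. Hence $\E[\tau_\eps]\le hn^h$.
\end{proof}

\subsection{Analysis with Stable Step-Sizes}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Stability is immediate. On misclassified examples the rule equals $1/\calL_i$, which is monotone in the loss, so the rule is $1$-impartial.

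Suppose that level $j$ starts at a point $\w$ with all margins at least $j-1$, as it does for $j=1$. We claim that the level contains at most $8/\gamma^2$ nonzero updates. All margins at $\bu=\w+(2/\gamma)\w^\star$ are at least $j+1$. Consider an update on an example with margin $j-y$, where $y>0$. By \eqref{eq:facts}, its loss is at most $1+y$, and so $1/(2+y)\le a_t\le1$. Hence
\[
\|\w_{t+1}-\bu\|^2-\|\w_t-\bu\|^2\le-2a_t(1+y)+a_t^2\le-\frac{1+2y}{2+y}\le-\frac12.
\]
The squared distance starts at $4/\gamma^2$, which proves the claim.

(i) Until the level is cleared, each iteration makes an update with conditional probability at least $1/n$. A level therefore takes at most $8n/\gamma^2$ iterations in expectation. Once level $\lceil\ln(1/\eps)\rceil$ is cleared, the loss is at most $\eps$.

(ii) Suppose that all earlier levels were cleared. At each iteration of level $j$, mark the first example with margin below $j$, or example $1$ if there is none. The number $H$ of iterations that draw the marked example is binomial, with mean $\bar H\ge16\gamma^{-2}+8\ln(2j^2/\delta)$. A cleared level stays cleared, since no further updates occur in it. So if the level ends without being cleared, all $H$ of these iterations were updates, and $H\le8/\gamma^2\le\bar H/2$. By the Chernoff bound, this has probability at most $e^{-\bar H/8}\le\delta/(2j^2)$. These probabilities sum to less than $\delta$.

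(iii) Let $\theta=3\gamma$ and $\z_\pm=(\theta,\pm\sqrt{1-\theta^2},0)$. Let $\mathcal D_1$ consist of $\z_+$, $\z_-$ and $n-2$ copies of $(0,0,1)$. Assumption~\ref{ass} holds with $\w^\star=(1,0,2)/\sqrt5$. Put
\[
b=\ln\frac1{2n\eps}\ge\frac14\ln\frac1\eps,
\]
where the inequality uses $n\eps\le\sqrt\eps$ and $\eps\le1/16$. If $\calL(\w)\le\eps$, then every individual loss is at most $n\eps<\ln2$, so by \eqref{eq:facts} every margin is at least $b$. Averaging the margins of $\z_+$ and $\z_-$ gives
\begin{equation}\label{eq:first}
\calL(\w)\le\eps\quad\Longrightarrow\quad\text{the first coordinate of $\w$ is at least }b/\theta.
\end{equation}
Only draws of $\z_\pm$ change this coordinate, and by \eqref{eq:stable} each adds at most $\theta$. So at least $b/\theta^2$ such draws precede $\tau_\eps$. Wald's identity yields $\E[\tau_\eps]\ge nb/(2\theta^2)\ge n\ln(1/\eps)/(72\gamma^2)$.
\end{proof}

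\subsection{Analysis with Stationary Step-Sizes}\label{app:stationary}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(i)]
We keep $\theta$, $\z_\pm$, $b$ and $\mathcal D_1$ from the preceding proof. Let $\mathcal D_2$ contain $\lfloor(n-1)/2\rfloor$ copies of each of $\z_+$ and $\z_-$. Its remaining one or two examples equal $\z_\circ=(-1,0,1)/\sqrt2$. The same $\w^\star$ works for $\mathcal D_2$, since $\ip{\z_\circ}{\w^\star}=1/\sqrt{10}\ge\gamma$.

Consider a reference run, in which the rule starts at $\mathbf 0$ and is applied to independent uniform draws from $\{\z_+,\z_-\}$. Let $\nu\le\infty$ be the first time at which the first coordinate of this run is at least $b/\theta$.

\emph{Case 1: $\mP(\nu>n/4)\ge1/2$.} On $\mathcal D_1$, the third coordinate does not affect the margins of $\z_\pm$. By stationarity, the first two coordinates follow the reference run, advancing once per draw of $\z_\pm$. By \eqref{eq:first} and Wald's identity, $\E[\tau_\eps]\ge(n/2)\E[\nu]\ge n^2/16$.

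\emph{Case 2: $\mP(\nu\le n/4)>1/2$.} On $\mathcal D_2$, the first $\lfloor n/4\rfloor$ draws avoid $\z_\circ$ with probability at least $1/2$. Conditioned on this event, these steps are distributed as in the reference run, and $\z_\circ$ stays misclassified during them. So with probability at least $1/4$, the margin $m$ of $\z_\circ$ falls to $-b/(\sqrt2\theta)$ or below before $\tau_\eps$.

Draws of $\z_\pm$ never raise $m$, since $\ip{\z_\pm}{\z_\circ}<0$. When $m<0$, a draw of $\z_\circ$ raises $m$ by at most $1/|m|$, so it lowers $\max\{-m,0\}^2$ by at most $2$. On the event above, at least $b^2/(4\theta^2)$ draws of $\z_\circ$ therefore precede $\tau_\eps$. Wald's identity gives
\[
\E[\tau_\eps]\ge\frac n2\cdot\frac14\cdot\frac{b^2}{4\theta^2}\ge\frac{n\ln^2(1/\eps)}{4608\,\gamma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(ii)]
Take $n-1$ copies of $\z=(\gamma,\sqrt{1-\gamma^2})$ and one copy of $\z'=(\gamma,-\sqrt{1-\gamma^2})$. Let $B=\ln(1/(2\eps))\ge11$ and $T=\lfloor10^{-4}nB^2/\gamma^2\rfloor$. Write $m_t$ and $m_t'$ for the two margins. Let $N_t$ be the number of draws of $\z'$ before time $t$, and let $A_t$ be their total mass.

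We have $\ip{\z}{\z'}=-\kappa$ with $\kappa=1-2\gamma^2\in[1/2,1]$. Consequently $m_t'=(1-\kappa^2)A_t-\kappa m_t$, and
\begin{equation}\label{eq:mprime}
m_t'\le4\gamma^2A_t-m_t/2\qquad\text{whenever }m_t\ge0.
\end{equation}
Set $\zeta_t=-1$ if step $t$ draws $\z'$, and $\zeta_t=1/2$ otherwise. We use three events.
\begin{itemize}
\item[$E_1$:] $N_t\le t/6$ for all $t\ge1$. Doob's maximal inequality for the reverse martingale $N_t/t$ gives $\mP(E_1^c)\le6/n\le0.012$.
\item[$E_2$:] $\sum_{r=s}^{t-1}\zeta_r>-B/2$ for all $s<t\le T$. If some interval violates this, then so does one that starts with a draw of $\z'$. After that draw, the partial sums must reach $1-B/2$. Since $\E[e^{-6\zeta_r}]\le e^6/n+e^{-3}\le1$, Ville's inequality and a union bound give
\[
\mP(E_2^c)\le\frac Tn\,e^{6-3B}=\frac Tn\,8e^6\eps^3\le0.33\,B^2\eps\le0.001.
\]
Here we used $\eps\le\gamma$, $\eps=e^{-B}/2$ and $B\ge11$.
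\item[$E_3$:] $N_T\le B^2/(512\gamma^2)$. Markov's inequality gives $\mP(E_3^c)\le0.052$.
\end{itemize}
All three events hold with probability at least $0.9$, and we assume them from now on.

Define $W_0=0$ and $W_{t+1}=\min\{W_t+\zeta_t,B\}$. Then $W_t$ is the least of the numbers $\sum_{r<t}\zeta_r$ and $B+\sum_{r=s}^{t-1}\zeta_r$ for $1\le s\le t$. By $E_1$ and $E_2$, we have $W_t\ge\min\{t/4,B/2\}\ge0$ for $t\le T$.

A draw of $\z'$ lowers $m_t$ by at most $1$, and a draw of $\z$ never lowers it. If $0\le m_t\le B$, then $\eps\le\ell(m_t)\le\ln2$, so by \eqref{eq:facts} a draw of $\z$ raises $m_t$ by at least $1/2$. By induction,
\[
m_t\ge W_t\ge\min\{t/4,B/2\}\qquad\text{for all }t\le T.
\]

For $t\le2B$, \eqref{eq:mprime} and $A_t\le N_t\le t/6$ give $m_t'\le0$. For $2B<t\le T$, we show by induction that $m_t'\le-B/8$. Steps $r\le2B$ contribute at most $(2B+1)/6\le B/(64\gamma^2)$ to $A_t$. By the induction hypothesis and \eqref{eq:stable}, each later draw of $\z'$ has mass at most $8/B$. By $E_3$, these draws contribute at most $B/(64\gamma^2)$ in total. Hence $A_t\le B/(32\gamma^2)$, and \eqref{eq:mprime} gives $m_t'\le B/8-B/4=-B/8$.

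Thus $\z'$ is misclassified at every $t\le T$, and so $\tsep\ge T+1$.
\end{proof}

\subsection{Impartiality of Common Rules}\label{app:examples}

A misclassified example of norm at least $1/2$ has $\|\nabla\calL_i\|\in[1/4,1]$. In each case below we compare $i$ with the example $i''$ of Definition~\ref{def:rules}, whose loss is at least as large. All scale parameters and caps may be chosen from the past.

The step-sizes of normalized SGD, clipped SGD and AdaGrad-Norm change by a factor of at most $4$ over this range of gradient norms, so $K=4$. For the stochastic Polyak step-size $\min\{\eta_{\max},\calL_i/(c\|\nabla\calL_i\|^2)\}$, we get $K=16$.

Finally, consider Armijo backtracking on $\calL_i$ from $\eta_{\max}$, with sufficient-decrease constant $c\le1/2$ and backtracking factor $\sigma\in(0,1)$. Let $m\le0$ be the margin. On the interval $[m,\,m+\max\{|m|,\ln2\}]$ we have $|\ell'|\ge|\ell'(m)|/2$. A step-size $\eta$ moves the margin by at most $\eta$, so every $\eta\le\calL_i/2$ is accepted. Since the loss is positive, no $\eta>16\calL_i/c$ is accepted. The chosen step-size thus lies between $\min\{\eta_{\max},\sigma\calL_i/2\}$ and $\min\{\eta_{\max},16\calL_i/c\}$, and $K=32/(c\sigma)$ suffices.

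\section{Results Adapted from Prior Works}

\begin{lemma}[Adapted from \citealp{novikoff,duda}]\label{lem:perceptron}
Let $\eps\le1/2$ and $s=\ln(1/\eps)$. The rule
\[
\eta_t(i)=\frac{s\,\mathbf 1\{\calL_i(\w_t)>\eps\}}{1-e^{-\calL_i(\w_t)}}
\]
is $1$-impartial. Under Assumption~\ref{ass}, it satisfies $\E[\tau_\eps]\le3n/\gamma^2$.
\end{lemma}

\begin{proof}
The step-size is a decreasing function of the loss on $[\ln2,\infty)$, so the rule is $1$-impartial. Each nonzero update adds $s\z_i$ for an example with margin below $s$. After $N$ such updates, $\|\w\|^2\le3s^2N$ and $\ip{\w}{\w^\star}\ge\gamma sN$, which forces $N\le3/\gamma^2$. Before $\tau_\eps$, some example has loss above $\eps$, so each iteration makes an update with conditional probability at least $1/n$. Hence $\E[\tau_\eps]/n\le3/\gamma^2$.
\end{proof}

\end{document}
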